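# Continuous augmentation on overlapping meshes: locking, linear-cost preconditioners and a complexity barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the augmented Lagrangian block obtained by adding the term $\gamma h^{-2}\|v-v_2\|^2$ between finite element functions on a Cartesian background grid and on an immersed mesh of comparable size, in two or three dimensions. If the meshes are transversal and the elements have degree $k$, this term contains a hidden energy of order $k+1$. On such meshes the scalar interface scheme converges if and only if $\gamma h^{2k}\to0$, unless the solution is a polynomial in the inclusion.

We use this structure to build a multilevel preconditioner for inclusions that are at least as stiff and dense as the background, with $\gamma$ at least the background stiffness. Its condition number is bounded independently of the mesh size, the coefficients, the geometry and any local semidefinite interface terms. The bound is independent of $\gamma$ on transversal meshes, and is otherwise linear in the ratio of $\gamma$ to the inclusion stiffness. For interfaces of codimension at least one, setup and application take $O(N)$ exact arithmetic operations. With a balanced $\gamma$, we obtain a solver of linear cost per digit for a symmetric fluid-structure interaction step. Finally, a reduction from dense linear systems gives a barrier to improving the growth in $\gamma$ on arbitrary planar meshes.

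## 1. Introduction

Fictitious domain methods describe an immersed body on its own mesh and tie it to a background grid through a Lagrange multiplier. Augmented Lagrangian (AL) preconditioners for the resulting systems move the difficulty from the Schur complement to the $(1,1)$-block. Benzi, Feder, Heltai and Mugnaioni [1], building on [2], proposed to augment the variational formulation rather than the matrix. For the distributed Lagrange multiplier (DLM) formulation of an interface problem with inclusion $\Omega_2\subset\Omega$, this *continuous augmentation* gives the matrix

$$
\mathcal A=\begin{pmatrix}\widetilde A&C^T\\ C&0\end{pmatrix},\tag{1.1}
$$

where $\widetilde A$ represents the energy

$$
\beta_1\|\nabla v\|_\Omega^2+(\beta_2-\beta_1)\|\nabla v_2\|_{\Omega_2}^2+\gamma h^{-2}\|v-v_2\|_{\Omega_2}^2 .\tag{1.2}
$$

The functions $v$ and $v_2$ live on unrelated meshes.

Three questions remain open in [1]. The first is the effect of the last term on the discrete solution; the DLM experiments there use a projected term instead. The second is the design of a multigrid solver for $\widetilde A$ in the presence of two overlapping meshes. The third is the extension to fluid-structure interaction. We address all three for a uniform background grid.

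### 1.1. Motivation and main contributions

Robust multigrid methods for penalized operators usually rely on a local basis for the kernel of the penalty [3, 4]. The closest convergence theory for coupled problems, by Budiša, Hu, Kuchta, Mardal and Zikatanov [5], is of this type. It proves two-level convergence when one field is compared with a local restriction of the other. Block preconditioners for the DLM system are studied in [6, 7, 8], and smoothers for stiff immersed structures in [9].

The energy (1.2) has a different structure. On meshes in general position, $v=v_2$ forces both functions to be a single polynomial, so the kernel has no local elements inside the inclusion. A quantitative form of this fact leads to the following results. The precise assumptions are given in Section 3.

1. **Locking (Theorem 4.4).** On transversal meshes, the scalar scheme of degree $k$ converges exactly when $\gamma h^{2k}\to0$, unless the solution is a polynomial in $\Omega_2$.
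2. **The augmented block (Theorems 5.4 and 5.6).** For $\beta_2\ge\beta_1$ and $\gamma\ge\beta_1$, an explicit preconditioner has condition number $O(1+\gamma/\beta_2)$ on arbitrary meshes and $O(1)$ on transversal ones. The result includes elasticity and local semidefinite interface terms of any size. The cost is linear for interfaces of codimension at least one. A small displacement of its interior vertices makes any simplicial mesh transversal.
3. **Fluid-structure interaction (Theorem 5.7).** With $\gamma$ equal to the grid-scale stiffness of the solid, a symmetric time step with thick or thin structures is solved at linear cost per digit. The bound is uniform in viscosity, stiffness, densities and time step, provided the thick solid is at least as dense as the fluid.
4. **A barrier (Theorem 6.1).** Without transversality, the two-dimensional block with $O(n^2)$ unknowns encodes any nonsingular $n\times n$ system with entries in $\{0,1\}$. A preconditioner of nearly linear cost and condition number $O(\gamma^{1-\epsilon})$ would solve all polynomially conditioned systems of this kind in $n^{2+o(1)}$ operations.

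We use several known tools. The multilevel part follows the BPX and auxiliary space methods [10, 11, 12]. Spaces graded towards a boundary, and their direct solution, appear in [13]. Our coarse solver combines nested dissection [14] with geometric separators in the spirit of [15]. The pressure block uses the idea of Cahouet and Chabard [16]. Proving hardness by embedding general systems in structured ones follows Kyng and Zhang [17].

### 1.2. Outline

Section 2 fixes the notation and Section 3 describes the class of problems. Section 4 identifies the hidden energy and the locking threshold. The preconditioners are constructed and analyzed in Section 5. Section 6 contains the reduction, and Section 7 concludes.

## 2. Notation

We write $\|\cdot\|_\omega$ for the norm of $L^2(\omega)$ and $|\cdot|_{s,\omega}$ for the seminorm of $H^s(\omega)$. Distances and diameters are measured in the maximum norm. The spaces $\mathbb P_k$ and $\mathbb Q_k$ consist of the polynomials of total degree at most $k$ and of degree at most $k$ in each variable. The operator $D$ is either the gradient or the symmetric gradient. For vector fields, scalar constructions are applied to each component.

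The relation $X\lesssim Y$ means $X\le cY$, and $X\simeq Y$ means $X\lesssim Y\lesssim X$. The constant $c$ depends only on $d$, $k$, the integer $r$ of Section 3, the reference element and the shape regularity. Operation counts refer to exact arithmetic and may also depend on the constant $c_\Gamma$ in (3.3).

On a cube $\omega$ of side $t$, the Korn–Poincaré inequality and the Aronszajn–Smith inequality [18] give

$$
\min_{Dp=0}\big(|f-p|_{1,\omega}+t^{-1}\|f-p\|_\omega\big)\lesssim\|Df\|_\omega,\qquad
\min_{p\in\mathbb Q_k}|f-p|_{k+1,\omega}\lesssim\sum_{i=1}^d\|\partial_i^{k+1}f\|_\omega .\tag{2.1}
$$

## 3. Augmented Lagrangian formulation

Let $\Omega=(0,1)^d$ with $d\in\{2,3\}$, and set $h=2^{-L}$ and $N=h^{-d}$. The space $V_h$ consists of continuous $\mathcal Q^k$ functions on the grid of size $h$, possibly with Dirichlet conditions.

The immersed domain $\Omega_2\subset\Omega$ may be empty. Its cells are images $T=F_T(\widehat T)$ of a reference simplex or cube under affine or multilinear maps, and the maps $h^{-1}F_T$ are uniformly bi-Lipschitz. The space $V_{2,h}$ is a conforming nodal space that contains $\mathbb P_k$ and is generated by a fixed polynomial space on $\widehat T$. Examples are $\mathcal P^k$ and $\mathcal Q^k$, with or without a bubble whose node is the cell center. The nodal interpolants onto the two spaces are $I_1$ and $I_2$.

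Let $\Gamma\subset\overline\Omega$ be a closed set containing $\partial\Omega\cup\partial\Omega_2$ and any other immersed surfaces, curves or points. We denote by $\rho(x)$ the distance from $x$ to the union of the background cells that meet $\Gamma$. A point with $\rho>0$ is on *side* 2 if it lies in $\Omega_2$, and on side 1 otherwise.

The unknown is $\mathbf v=(v,v_2,y)$, where $y$ collects any additional interface unknowns. We fix an integer $r\ge k+3$ such that all cells have diameter at most $rh$, each background cell holds at most $r$ unknowns, and the unknowns $y$ are located in $\{\rho\le2rh\}$. With $\Omega'=\{x\in\Omega:\rho(x)>rh\}$, we consider

$$
\begin{aligned}
\tilde a(\mathbf v)={}&\int_{\Omega'}\big(\beta_1|Dv|^2+\sigma_1|v|^2\big)+z(\mathbf v)\\
&+\int_{\Omega'\cap\Omega_2}\big((\beta_2-\beta_1)|Dv_2|^2+(\sigma_2-\sigma_1)|v_2|^2+\gamma h^{-2}|v-v_2|^2\big),
\end{aligned}\tag{3.1}
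$$

where $\beta_2\ge\beta_1>0$ and $\sigma_2\ge\sigma_1\ge0$ are constants. The term $z$ is any positive semidefinite quadratic form that involves only unknowns in $\{\rho\le2rh\}$ and couples only unknowns at distance at most $2rh$. No bound on $z$ is assumed.

Taking for $z$ the same integrals over $\Omega\setminus\Omega'$ gives (1.2) and its analogue for elasticity. The form $z$ may also contain the boundary augmentation $\gamma h^{-1}\|v\|_\Gamma^2$ of [1], or the energy of an immersed membrane, shell or beam together with its coupling terms.

### 3.1. Algebraic problem

We assume that the matrix $\widetilde A$ of (3.1) is positive definite. The stiffness of side $j$ at the grid scale is

$$
b_j=\beta_j+\sigma_jh^2,\qquad j=1,2.\tag{3.2}
$$

For the operation counts, but not for the spectral bounds, we assume the following:

$$
\text{for } h\le t\le t',\text{ the part of }\Gamma\text{ in any cube of side }t'\text{ is covered by }c_\Gamma(t'/t)^{d-1}\text{ cubes of side }t.\tag{3.3}
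$$

This holds for finite unions of compact Lipschitz graphs of dimension at most $d-1$.

## 4. Connection between continuous augmentation and higher-order energies

**Definition 4.1.** The meshes are *$\theta$-transversal*, $0<\theta\le1$, if the following holds. For any two background cells in $\Omega_2\cap\{\rho\ge2rh\}$ that share a face, some immersed cell overlaps each of them in a set of volume at least $\theta h^d$.

**Proposition 4.2.** *Suppose that the immersed cells are convex polytopes and that every interior vertex has distance at least $\epsilon h$ from all grid hyperplanes. Then the meshes are $\theta$-transversal with $\theta\gtrsim\epsilon$.*

*Proof.* Let $F$ be the common face, and let $F'$ be the concentric face of half the side. Boundedly many immersed cells meet $F'$, so one of them, $T$, covers a part of $F'$ of area $\gtrsim h^{d-1}$. All vertices of $T$ are interior. Since $T$ meets the hyperplane of $F$, it has a vertex $a$ on either side, at distance at least $\epsilon h$. The set

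$$
\{(1-t)x+ta:\ x\in T\cap F',\ 0\le t\le 1/(4r)\}
$$

lies in $T$ and in the background cell on the side of $a$. Its volume is $\gtrsim\epsilon h^d$. ∎

For simplices and planar quadrilaterals, the hypothesis is enforced by moving each interior vertex by at most $\epsilon h$. For a small fixed $\epsilon$, this preserves both $\Omega_2$ and shape regularity.

For a background cell $K$, let $\omega_K$ be the concentric cube of side $(2r+1)h$. Fix a smooth kernel $\chi$, supported in $[-1,1]^d$, whose convolution reproduces $\mathbb Q_k$. We set $\bar v=v_2*h^{-d}\chi(\cdot/h)$.

**Lemma 4.3.** *Let the meshes be $\theta$-transversal and let $\omega_K\subset\Omega_2\cap\{\rho\ge2rh\}$. For all $v\in V_h$ and $v_2\in V_{2,h}$,*

$$
\min_{p\in\mathbb Q_k}\|v_2-p\|_{\omega_K}+\|v_2-\bar v\|_K+h^{k+1}\sum_i\|\partial_i^{k+1}\bar v\|_K\lesssim\theta^{-c}\|v-v_2\|_{\omega_K}.\tag{4.1}
$$

*Proof.* We use the Remez inequality [19]: a polynomial $q$ of degree $n$ satisfies

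$$
\sup_{\widehat T}|q|\le(4d|\widehat T|/|\omega|)^n\sup_\omega|q|
$$

for every $\omega\subset\widehat T$ of positive measure. Applying it to the half of $\omega$ on which $|q|$ is smallest gives a bound in terms of $\|q\|_\omega$.

Let $K_\pm\subset\omega_K$ share a face, let $p_\pm$ be the polynomials that represent $v$ on them, and let $T$ be the immersed cell of Definition 4.1. The function $(v_2-p_\pm)\circ F_T$ is a polynomial of bounded degree. It equals $(v_2-v)\circ F_T$ on a set of measure $\gtrsim\theta$. Hence

$$
\|v_2-p_\pm\|_T\lesssim\theta^{-c}\|v-v_2\|_{K_\pm}.
$$

Since $T$ contains a ball of radius $\gtrsim h$, we also have $\|p_+-p_-\|_{\omega_K}\lesssim\|p_+-p_-\|_T$. Chaining these estimates through $\omega_K$ bounds $\|v-p\|_{\omega_K}$, where $p$ represents $v$ on $K$. This gives the first term of (4.1).

The other two terms are unchanged when $p$ is subtracted from $v_2$, and are therefore $\lesssim\|v_2-p\|_{\omega_K}$. ∎

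Thus the augmentation controls $\gamma h^{2k}\sum_i\|\partial_i^{k+1}\bar v\|^2$. For $k=1$ this is a plate-like energy of stiffness $\gamma h^2$. Conversely, for $g\in H^{k+1}(\mathbb R^d)$ we have

$$
\|g-I_jg\|+h|g-I_jg|_1\lesssim h^{k+1}|g|_{k+1},\qquad j=1,2,\tag{4.2}
$$

so the augmentation of the pair $(I_1g,I_2g)$ is $\lesssim\gamma h^{2k}|g|_{k+1}^2$.

Consider now the scalar scheme (1.1)–(1.2) with a fixed bounded load functional $F$. We take $V_h\subset H_0^1(\Omega)$, fixed coefficients $\beta_2>\beta_1$, and a fixed connected Lipschitz polytope $\Omega_2\Subset\Omega$. The multipliers are piecewise constant, and $V_{2,h}$ contains the cell bubbles. Let $\mathbf u=(u,u|_{\Omega_2})$ be the exact solution and $\mathbf u_h=(u_h,u_{2,h})$ the discrete one.

**Theorem 4.4.** *Let $\gamma=\gamma(h)\ge0$. If $\gamma h^{2k}\to0$, then $\mathbf u_h\to\mathbf u$ in $H^1(\Omega)\times H^1(\Omega_2)$. Conversely, suppose that the meshes are $\theta$-transversal with a fixed $\theta$ and that $u|_{\Omega_2}\notin\mathbb Q_k$. Then convergence, even weak, implies $\gamma h^{2k}\to0$.*

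*Proof.* Let $a_0$ be the energy (1.2) without its last term. The pair $\mathbf u_h$ minimizes $\frac12\tilde a-F$ over the space $N_h$ of pairs for which $v-v_2$ has zero mean on every immersed cell. On $N_h$ we have $\|v-v_2\|\lesssim h|v-v_2|_1$. Hence $\mathbf u_h$ is bounded, and its weak limits have the form $(w,w|_{\Omega_2})$. Among such pairs, $\mathbf u$ is the unique minimizer of $\frac12a_0-F$.

For $w\in C_c^\infty(\Omega)$, a bubble correction of $L^2$ norm $O(h^{k+1})$ puts $(I_1w,I_2w)$ in $N_h$. The corrected pair converges in $H^1$, and its augmentation is $O(\gamma h^{2k})$. If $\gamma h^{2k}\to0$, density shows that the upper limit of the discrete minima is at most the exact minimum. Weak lower semicontinuity then gives $\mathbf u_h\rightharpoonup\mathbf u$ and $a_0(\mathbf u_h)\to a_0(\mathbf u)$, so the convergence is strong.

Conversely, let $\mathbf u_h\rightharpoonup\mathbf u$. Then

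$$
\tilde a(\mathbf u_h)=F(\mathbf u_h)\to F(\mathbf u)=a_0(\mathbf u)\le\liminf a_0(\mathbf u_h),
$$

so the augmentation tends to zero. Suppose that $\gamma h^{2k}$ stays away from zero along a subsequence. Then $\|u_h-u_{2,h}\|=o(h^{k+1})$ along it. By (4.1), the mollified functions converge to $u$ in $L^2_{\rm loc}(\Omega_2)$, while their derivatives $\partial_i^{k+1}$ converge to zero. Hence $u|_{\Omega_2}\in\mathbb Q_k$, a contradiction. ∎

In [1] the augmentation carries a fixed constant times $h^{-\alpha}$. On transversal meshes, the convergent exponents are therefore exactly $\alpha<2k+2$. This includes the value $\alpha=2$ recommended there.

## 5. Preconditioning and spectral analysis

Lemma 4.3 suggests using smooth coarse functions, interpolated on both meshes at once. Near $\Gamma$, where nothing is known about the operator, we do not coarsen. Throughout this section we assume $\gamma\ge b_1$.

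For $\nu=(\ell,i)$ with $0\le\ell\le L$ and $i\in\mathbb Z^d$, set $h_\nu=h_\ell=2^{-\ell}$ and $x_\nu=h_\ell i$. Let $\phi_\nu$ be the tensor-product B-spline of degree $2k+1$ with mesh size $h_\nu$ and center $x_\nu$. It is supported within distance $(k+1)h_\nu$ of $x_\nu$. It is a linear combination of its *children*, the splines of the next level centered within distance $(k+1)h_\nu/2$.

We choose dual functionals $\psi_\nu$ by translating and dilating one bounded functional on $L^2((0,1)^d)$. They define projectors $\Pi_\ell$ and detail functionals $\delta_\nu$ through

$$
\Pi_\ell f=\sum_{\text{level }\ell}\psi_\nu(f)\phi_\nu,\qquad(\Pi_\ell-\Pi_{\ell-1})f=\sum_{\text{level }\ell}\delta_\nu(f)\phi_\nu .
$$

The functionals $\delta_\nu$ vanish on $\mathbb Q_{2k+1}$. If $\omega_\nu$ is the cube of radius $rh_\nu$ about $x_\nu$, then

$$
|\psi_\nu(f)|+|\delta_\nu(f)|\lesssim h_\nu^{-d/2}\|f\|_{\omega_\nu}.\tag{5.1}
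$$

Set $R=12r$. A spline centered in $\Omega$ is *interior* if $\rho(x_\nu)>3Rh_\nu$, and is a *layer spline* if $Rh_\nu\le\rho(x_\nu)\le3Rh_\nu$. Splines of either kind are *admissible*. No spline of level 0 is admissible. A node of either mesh is *interior* if $\rho>3Rh$ there. We write $\boldsymbol\phi_\nu=(I_1\phi_\nu,I_2\phi_\nu,0)$.

The stiffness of the two sides at scale $t$ is

$$
m_1(t)=b_1t^{-2},\qquad m_2(t)=b_2t^{-2}+\gamma h^{2k}t^{-2k-2}.
$$

Let $\ell_j$ be the smallest $\ell\ge0$ with $m_j(h_\ell)\ge\sigma_j$. Then $\ell_j\le L$. The *interior vectors* $\mathbf e$ and their weights are the following.

| Vector $\mathbf e$ | Weight $w_{\mathbf e}$ |
|---|---|
| $\boldsymbol\phi_\nu$, interior, on side $j$, of level at least $\ell_j$ | $h_\nu^d\,m_j(h_\nu)$ |
| unit vector of an interior background node on side 1 | $b_1h^{d-2}$ |
| unit vector of an interior background node on side 2 | $\gamma h^{d-2}$ |
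| unit vector of an interior immersed node | $(b_2+\gamma)h^{d-2}$ |

Let the columns of $E_0$ be the vectors $\boldsymbol\phi_\nu$ of all layer splines and the unit vectors of all unknowns that are not interior. The preconditioner is

$$
B=E_0\widetilde A_0^{+}E_0^T+B_1,\qquad \widetilde A_0=E_0^T\widetilde AE_0,\qquad B_1=\sum_{\mathbf e}w_{\mathbf e}^{-1}\mathbf e\mathbf e^T ,\tag{5.2}
$$

where $+$ denotes the pseudoinverse. Any solution of the consistent coarse system gives the same result.

### 5.1. Parameter-independence of the spectral bounds

We first recall the additive Schwarz lemma in a form that requires no estimate on the coarse space.

**Lemma 5.1.** *Let $A$ be a positive definite matrix with quadratic form $a$, and let $B$ be built from $A$ as in (5.2). Assume that:*

*(U) $a(\sum c_{\mathbf e}\mathbf e)\le c_1\sum w_{\mathbf e}c_{\mathbf e}^2$ for all coefficients;*

*(L) every $\mathbf v$ has coefficients with $\mathbf v-\sum c_{\mathbf e}\mathbf e\in\operatorname{range}E_0$ and $\sum w_{\mathbf e}c_{\mathbf e}^2\le c_2\,a(\mathbf v)$.*

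*Then $\operatorname{Spec}(BA)\subset[(2+2c_1c_2+c_2)^{-1},\,1+c_1]$.*

*Proof.* The quantity $\mathbf v^TB^{-1}\mathbf v$ is the minimum of $a(\mathbf v_0)+\sum w_{\mathbf e}c_{\mathbf e}^2$ over all decompositions $\mathbf v=\mathbf v_0+\sum c_{\mathbf e}\mathbf e$ with $\mathbf v_0\in\operatorname{range}E_0$. The upper bound follows from (U) and the Cauchy–Schwarz inequality. For the decomposition in (L), the triangle inequality gives $a(\mathbf v_0)\le(2+2c_1c_2)a(\mathbf v)$, which proves the lower bound. ∎

The next estimates are standard [12].

**Lemma 5.2.** *Let $1\le s\le k+1$ be an integer and let $\omega$ be a cube. Then*

$$
\Big|\sum_\nu c_\nu\phi_\nu\Big|_s^2\lesssim\sum_\nu h_\nu^{d-2s}c_\nu^2,\qquad
\sum_{\omega_\nu\subset\omega}h_\nu^{d-2s}|\delta_\nu(f)|^2\lesssim|f|_{s,\omega}^2 .\tag{5.3}
$$

*Proof.* Let $g_\ell$ be the part of level $\ell$ of the first sum. For $\ell\le\ell'$, the $H^s$ semi-inner product of $g_\ell$ and $g_{\ell'}$ is $\lesssim|g_\ell|_{s+1}|g_{\ell'}|_{s-1}$. Since the splines belong to $H^{k+2}$, scaling gives a gain of $2^{\ell-\ell'}$, and the first estimate follows.

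For the second, subtract a polynomial of degree less than $s$ and extend $f$ to $\mathbb R^d$ with comparable seminorm. By (5.1) and the Bramble–Hilbert lemma, the sum of $h_\ell^d|\delta_\nu(f)|^2$ over level $\ell$ is bounded both by $c\|f\|^2$ and by $ch_\ell^{2k+4}|f|_{k+2}^2$. Splitting the Fourier transform at $|\xi|=1/h_\ell$, we bound it by

$$
c\int\min(1,h_\ell|\xi|)^{2k+4}|\hat f|^2\,d\xi .
$$

Multiply by $h_\ell^{-2s}$ and sum over $\ell$. ∎

Let $T_\ell f$ be the sum of $\psi_\nu(f)\phi_\nu$ over the admissible splines of level $\ell$. The children of an admissible spline are admissible, and so are the parents of an interior spline. Consequently,

$$
(T_\ell-T_{\ell-1})f=\sum_{\text{admissible, level }\ell}\hat\delta_\nu(f)\phi_\nu,\qquad \hat\delta_\nu=\delta_\nu\ \text{ for interior }\nu,\tag{5.4}
$$

and $\hat\delta_\nu$ also satisfies (5.1). Moreover, $T_0=0$, and $T_Lf=\Pi_Lf$ wherever $\rho\ge2Rh$.

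We localize on *Whitney cubes*. These are the maximal dyadic cubes $Q\subset\Omega$ of side $h_Q\ge2h$ with $\min_Q\rho\ge Rh_Q$. They cover $\{\rho>3Rh\}$, and maximality gives $\rho\le3Rh_Q$ on $Q$. In particular, an interior spline centered in $Q$ has $h_\nu<h_Q$.

Let $Q^{(t)}$ be the cube $Q$ enlarged by $trh_Q$ in every direction, and put $Q^*=Q^{(4)}$. On $Q^{(8)}$ we have $4rh_Q\le\rho\le44rh_Q$. These cubes therefore have bounded overlap, and each lies in $\Omega'$ and on one side. If $\tilde a_Q$ denotes the integrals in (3.1) restricted to $Q^{(8)}$, then

$$
\sum_Q\tilde a_Q(\mathbf v)\lesssim\tilde a(\mathbf v).\tag{5.5}
$$

Finally, let $U$ be the physical field, equal to $v$ on side 1 and to $v_2$ on side 2.

**Lemma 5.3.** *For a Whitney cube on side $j$,*

$$
b_j\|DU\|_{Q^*}^2+\sigma_j\|U\|_{Q^*}^2\lesssim\tilde a_Q(\mathbf v).
$$

*If $\gamma\ge b_2$, the same holds with $v$ in place of $U$.*

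*Proof.* On side 1 this is the inverse inequality. On side 2 we use the following estimate. Let $w_h$ belong to either finite element space, let $T$ be one of its cells, and let $\omega\supset T$ be a cube of side $rh$. For $w\in H^1(\omega)$,

$$
\|Dw_h\|_T\lesssim\|Dw\|_\omega+h^{-1}\|w-w_h\|_T.\tag{5.6}
$$

To see this, take the polynomial $p$ associated with $w$ in the first inequality of (2.1), and apply the inverse inequality to $w_h-p$.

Since $\beta_1\le\gamma$, (5.6) bounds $\beta_1\|Dv_2\|^2$, and hence $\beta_2\|Dv_2\|^2$, on $Q^{(6)}$. Since $\sigma_1\le\gamma h^{-2}$, the triangle inequality bounds $\sigma_2\|v_2\|^2$ on $Q^{(8)}$. The inverse inequality then bounds $\sigma_2h^2\|Dv_2\|^2$ on $Q^{(6)}$. If $\gamma\ge b_2$, these bounds pass to $v$ by (5.6) and the triangle inequality. ∎

**Theorem 5.4.** *Let $\gamma\ge b_1$. For arbitrary meshes as in Section 3,*

$$
\operatorname{cond}(B\widetilde A)\lesssim1+\gamma/b_2 .
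$$

*For $\theta$-transversal meshes, $\operatorname{cond}(B\widetilde A)\lesssim\theta^{-c}$. The constants are independent of $h$, $\gamma$, $\beta_j$, $\sigma_j$, $\Gamma$ and $z$. If $\Omega_2=\emptyset$, one may take $\theta=1$.*

*Proof.* We verify the assumptions of Lemma 5.1.

*Step 1: condition (U).* The form $z$ vanishes on the span of the interior vectors. For the unit vectors, (U) follows from scaling and bounded overlap.

Let $g=\sum c_\nu\phi_\nu$ involve the splines used on side $j$. By (4.2) and (5.3),

$$
|I_1g|_1^2+|I_2g|_1^2\lesssim\sum h_\nu^{d-2}c_\nu^2,\qquad
h^{-2}\|I_1g-I_2g\|_{\Omega_2}^2\lesssim h^{2k}\sum h_\nu^{d-2k-2}c_\nu^2 .
$$

The second quantity vanishes on side 1. Let $g_\ell$ be the part of $g$ of level $\ell$. The numbers $m_j(h_\ell)$ grow at least fourfold from one level to the next, so $\sum_{\ell\ge\ell_j}\sigma_j/m_j(h_\ell)\le2$. The Cauchy–Schwarz inequality gives

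$$
\sigma_j\|I_ig\|^2\lesssim\sum_\ell m_j(h_\ell)\|I_ig_\ell\|^2\lesssim\sum_\nu h_\nu^d\,m_j(h_\nu)c_\nu^2,\qquad i=1,2.
$$

Thus (U) holds with $c_1\lesssim1$.

*Step 2: the decomposition.* On side $j$, write

$$
T_LU=T_{\ell_j}U+\sum_{\ell>\ell_j}(T_\ell-T_{\ell-1})U,
$$

and expand $\mathbf v-(I_1T_LU,I_2T_LU,0)$ in unit vectors. By (5.4), the interior splines receive the coefficients $\psi_\nu(U)$ at level $\ell_j$ and $\delta_\nu(U)$ at finer levels. An interior node $x$ receives $(v-\Pi_LU)(x)$ or $(v_2-\Pi_LU)(x)$. Everything else lies in the range of $E_0$.

Fix a Whitney cube $Q$ on side $j$. For $s\ge1$, set

$$
\Sigma_s=\sum_{\nu\text{ interior},\ x_\nu\in Q}h_\nu^{d-2s}|\delta_\nu(U)|^2,\qquad\text{and}\qquad
\Sigma_0=h^{-2}\sum_{K\subset Q}\min_{p\in\mathbb Q_k}\|U-p\|_{\omega_K}^2 .
$$

For $p\in\mathbb Q_k$ we have $\Pi_Lp=p$, and $v-p$ and $v_2-p$ are cellwise mapped polynomials of bounded degree. Hence the coefficient of a node in $K$ is $\lesssim h^{-d/2}\|U-p\|_{\omega_K}$. For background nodes on side 2, one must add $h^{-d/2}\|v-v_2\|_{\omega_K}$.

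Interior splines of level $\ell_j$ exist only if $\ell_j>0$, and then $m_j(h_{\ell_j})\lesssim\sigma_j$. The vectors centered in $Q$ therefore contribute to $\sum w_{\mathbf e}c_{\mathbf e}^2$ at most a constant times

$$
\sigma_j\|U\|_{Q^*}^2+b_j(\Sigma_0+\Sigma_1)+\Big[\gamma h^{-2}\|v-v_2\|_{Q^*}^2+\gamma\big(\Sigma_0+h^{2k}\Sigma_{k+1}\big)\Big],\tag{5.7}
$$

where the bracket is present only on side 2.

*Step 3: arbitrary meshes.* By (2.1) and (5.3), we have $\Sigma_0+\Sigma_1\lesssim\|DU\|_{Q^*}^2$. Moreover, $h^{2k}\Sigma_{k+1}\le\Sigma_1$. By Lemma 5.3, the last term of (5.7) is $\lesssim(\gamma/b_2)\,\tilde a_Q(\mathbf v)$, and the others are $\lesssim\tilde a_Q(\mathbf v)$. Summing with (5.5) gives $c_2\lesssim1+\gamma/b_2$.

*Step 4: transversal meshes.* Only the last term of (5.7) needs a new bound. Put $\eta=\theta^{-c}\|v-v_2\|_{Q^{(8)}}$. Lemma 4.3 gives $\Sigma_0\lesssim h^{-2}\eta^2$ and $\|v_2-\bar v\|_{Q^*}\lesssim\eta$. Together with (2.1), it also gives a polynomial $p\in\mathbb Q_k$ with

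$$
|\bar v-p|_{k+1,Q^*}\lesssim h^{-k-1}\eta .
$$

Now $\delta_\nu(v_2)=\delta_\nu(\bar v-p)+\delta_\nu(v_2-\bar v)$. Applying (5.3) to the first term and (5.1) to the second, we obtain

$$
h^{2k}\Sigma_{k+1}\lesssim h^{-2}\eta^2+\sum_{\ell\le L}h^{2k}h_\ell^{-2k-2}\eta^2\lesssim h^{-2}\eta^2 .
$$

Hence (5.7) is $\lesssim\theta^{-c}\,\tilde a_Q(\mathbf v)$, and (5.5) concludes the proof. ∎

### 5.2. Computational cost

The coarse space has dimension $O(h^{1-d})$. We show that in two and three dimensions it can be treated by a direct solver within the budget $O(N)$.

Call a square matrix *layered* if each index $\nu$ has a position $x_\nu\in\overline\Omega$ and a dyadic size $h_\nu\simeq h+\rho(x_\nu)$ such that:

- a cube of side $t$ contains at most $c$ indices of size $t$;
- the entry $(\nu,\nu')$ vanishes unless $|x_\nu-x_{\nu'}|\lesssim\min(h_\nu,h_{\nu'})$.

Coupled indices have comparable sizes, so products of layered matrices are layered.

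**Lemma 5.5.** *Assume (3.3). After a setup of $O(N)$ operations, any consistent system with a given layered matrix $G$ can be solved in $O(N)$ operations.*

*Proof.* Passing to the normal equations, we may assume that $G$ is positive semidefinite. Symmetric elimination then works in any order, because a zero pivot has a zero row and can be skipped.

Indices of size $t$ lie within distance $ct$ of $\Gamma$. By (3.3), a cube of side $t'\ge t$ contains $O((t'/t)^{d-1})$ of them. In particular, $G$ has order $m=O(h^{1-d})$.

We use the theorem of Lipton, Rose and Tarjan [14]. Suppose that every subgraph with $n$ vertices can be split, by removing $O(\sqrt n)$ vertices, into two parts that are not joined by an edge and each contain at most a fixed fraction of the vertices. Then recursive splitting gives an elimination order with $O(m\log m)$ fill and $O(m^{3/2})$ operations. Both quantities are $O(N)$ for $d\le3$.

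It remains to find the separators. Consider $n$ indices, with $n$ larger than a constant. Let $\omega$ be a smallest dyadic cube containing at least $6^{-d}n/2$ of them, and let $t'$ be its side. The concentric cube $3\omega$ consists of $6^d$ smaller dyadic cubes, so it contains at most $n/2$ indices.

For $\tau\in(1,3)$, remove the indices in $\tau\omega$ that have a neighbor outside $\tau\omega$. This gives a balanced splitting. Since $\rho$ is Lipschitz, only $O(1)$ indices in $3\omega$ have size at least $t'$. An index of size $t<t'$ is removed for a set of values of $\tau$ of measure $O(t/t')$. The average number of removed indices is thus bounded by a constant times

$$
1+\sum_{t<t'\ \text{dyadic}}\frac t{t'}\min\{n,(t'/t)^2\}=O(\sqrt n).
$$

The cube $\omega$ and the best $\tau$ are found by counting and sorting in $O(n\log N)$ operations. The whole ordering therefore costs $O(m\log^2N)=O(N)$. ∎

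**Theorem 5.6.** *Assume (3.3). Given $\widetilde A$, the meshes, the coefficients and the list of cells that meet $\Gamma$, the preconditioner $B$ can be set up and applied in $O(N)$ operations.*

*Proof.* A breadth-first search gives $\rho$ at the grid vertices, and the remaining nodes are classified by a local search. The operator $B_1$ is applied as in the BPX method, using the two-scale relation and the values of the finest splines at the nodes.

The layer splines have bounded overlap. Hence $E_0$ has $O(1)$ nonzero entries per row, and $\widetilde A_0$ is assembled in $O(N)$ operations. On the support of a layer spline we have $\rho\simeq h_\nu$. Assigning the size $h$ to the unit vectors therefore makes $\widetilde A_0$ layered, and Lemma 5.5 applies. ∎

### 5.3. Example: fluid-structure interaction

We now turn to the full system (1.1). Let $k=2$, and let $V_{2,h}$ contain the cell bubbles. The constraints are

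$$
\boldsymbol\xi^TC\mathbf v=(p,\operatorname{div}v)_\Omega+(\lambda,v-v_2)_{\Omega_2},\qquad\boldsymbol\xi=(p,\lambda).\tag{5.8}
$$

The pressure $p$ is discontinuous and piecewise linear on the background grid. The multiplier $\lambda$ is piecewise constant on the immersed mesh.

Rows of $C$ located in $\{\rho\le2rh\}$ may be changed, deleted or added. We require only that each such row involves unknowns within distance $2rh$, that each cell holds at most $r$ of them, and that $C$ has full row rank. This includes multipliers on immersed boundaries, with no inf-sup condition. The pressure may also be absent, in which case $k$ is arbitrary.

This system models a time step of the DLM method for fluid-structure interaction [20], with explicit convection, a linear solid and continuous augmentation. Here $\beta_1$ is proportional to the viscosity, $\beta_2-\beta_1$ to the elastic modulus times the time step, and $\sigma_j$ is a density divided by the time step. Thin structures enter through $z$.

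**Theorem 5.7.** *Let $\gamma=b_2$ and assume (3.3). There is a positive definite matrix $B_S$, set up and applied in $O(N)$ operations, such that all eigenvalues of $\operatorname{diag}(B,B_S)\,\mathcal A$ have modulus $\simeq1$. Hence MINRES reduces the preconditioned residual by a factor $\epsilon\le1/2$ in $O(N\log(1/\epsilon))$ operations, uniformly in $\beta_j$, $\sigma_j$, $z$ and the constraints near $\Gamma$.*

*Proof.* Let $S=C\widetilde A^{-1}C^T$, with quadratic form

$$
s(\boldsymbol\xi)=\sup_{\mathbf v}\frac{(\boldsymbol\xi^TC\mathbf v)^2}{\tilde a(\mathbf v)} .
$$

The proof of Theorem 5.4 shows that $B\simeq\widetilde A^{-1}$, so $\widehat S=CBC^T\simeq S$. By the eigenvalue bounds for block diagonal preconditioners [21], it suffices to find $B_S\simeq S^{-1}$. We apply Lemma 5.1 to $\widehat S$, and may verify (U) and (L) for $s$.

*Step 1: construction.* Let $\pi$ be the $L^2$ projection onto the pressure space. The interior vectors are:

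- cellwise $L^2$-orthonormal pressures in the Whitney cubes on side $j$, with weight $1/b_j$;
- $L^2$-normalized multipliers on the immersed cells that meet a Whitney cube, with weight $h^2/\gamma$;
- the pressures $\pi\phi_\nu$, for interior splines on side $j$ of level at most $\ell_j$, with weight $h_\nu^{d-2}/\sigma_j$.

The last family is empty if $\ell_j=0$, and in particular if $\sigma_j=0$. The coarse space is spanned by the unit vectors of the remaining rows and by $\pi\phi_\nu$ for all layer splines. Since $\gamma=b_2$, we have

$$
\sigma_jh_{\ell_j}^2\le2b_j,\qquad\text{and}\qquad b_j\le4\sigma_jh_{\ell_j}^2\ \text{ if }\ell_j>0.\tag{5.9}
$$

*Step 2: condition (U).* For the first family, (U) follows from Lemma 5.3 applied to $v$. For the second, it follows from the augmentation term. If $g$ is a combination of the splines in the third family, then

$$
(\pi g,\operatorname{div}v)=-(\nabla g,v)+(\pi g-g,\operatorname{div}v)\lesssim|g|_1\|v\|,
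$$

where the last norm is taken over the Whitney cubes on side $j$. We conclude by (5.3) and Lemma 5.3.

*Step 3: local lower bounds.* Test with $v=0$, taking for $v_2$ the bubbles multiplied by $-\lambda$ on the immersed cells that meet some $Q^{(5)}$. This gives

$$
h^2\gamma^{-1}\sum_Q\|\lambda\|_{Q^{(5)}\cap\Omega_2}^2\lesssim s(\boldsymbol\xi).\tag{5.10}
$$

For $Q$ on side $j$, let $n_Q$ be the norm of the functional $v\mapsto(p,\operatorname{div}v)$ on $V_h\cap H_0^1(Q^*)$, equipped with the norm $(b_j|v|_1^2+\sigma_j\|v\|^2)^{1/2}$. Let $v_Q$ be its Riesz representative. Local inverse inequalities give

$$
|I_2v_Q|_1+h^{-1}\|v_Q-I_2v_Q\|_{\Omega_2}\lesssim|v_Q|_1 .
$$

Thus $\sum_Q(v_Q,I_2v_Q,0)$ has energy $\lesssim\sum n_Q^2$. Testing with it, and bounding the multiplier term by (5.10), yields $\sum_Qn_Q^2\lesssim s(\boldsymbol\xi)$. None of these test vectors is seen by $z$ or by the modified rows.

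The velocity–pressure pair has a local Fortin operator $\Pi_F$ on $Q^*$ with $|\Pi_Fw|_1+h^{-1}\|w-\Pi_Fw\|\lesssim|w|_1$; see [22]. Since $\sigma_jh^2\le b_j$, the number $n_Q$ controls the norm of the same functional on all of $H_0^1(Q^*)$. The parameter-uniform inf-sup condition on a cube [23] then provides $q\in H^1(Q^*)$ with

$$
b_j^{-1}\|p-q\|_{Q^*}^2+\sigma_j^{-1}|q|_{1,Q^*}^2\lesssim n_Q^2 .\tag{5.11}
$$

If $\sigma_j=0$, then $q$ is constant and the second term is omitted.

*Step 4: condition (L).* The coefficients of $\lambda$ are bounded by (5.10). For the pressure, define on side $j$

$$
\mathcal Rp=p-T_{\ell_j}p-\sum_{\text{layer, level}>\ell_j}\hat\delta_\nu(p)\phi_\nu .
$$

We assign the coefficients $\delta_\nu(p)$ to the third family, and expand $\pi\mathcal Rp$ in the first family on the Whitney cubes. By (5.4), the remainder lies in the coarse space.

By (5.1) and (5.3), the splines centered in $Q$ contribute

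$$
\lesssim\sigma_j^{-1}\big(|q|_{1,Q^*}^2+h_{\ell_j}^{-2}\|p-q\|_{Q^*}^2\big)\lesssim n_Q^2,
$$

where we used (5.9) and (5.11).

To estimate $\mathcal Rp$, divide $Q$ into cubes $\omega$ of side $t=\min(h_Q,h_{\ell_j})$. Every spline in the definition of $\mathcal R$ that meets $Q$ has size at most $2t$, and these splines have bounded overlap. Hence $\|\mathcal Rf\|_\omega$ is bounded by the norm of $f$ on the $4rt$-neighborhood of $\omega$. Moreover, $\mathcal R1=1-T_L1=0$ on $Q$, because $\delta_\nu(1)=0$. The Poincaré inequality now gives

$$
\|\mathcal Rp\|_Q\lesssim\|p-q\|_{Q^*}+h_{\ell_j}|q|_{1,Q^*}.
$$

By (5.9) and (5.11), $b_j^{-1}\|\mathcal Rp\|_Q^2\lesssim n_Q^2$. Summing over $Q$ proves (L).

*Step 5: cost.* The interior part is applied in the same way as $B_1$. Let the rows of $C_0$ be the constraints associated with the coarse generators. The coarse equation $C_0BC_0^T\boldsymbol\zeta=\mathbf g$ is equivalent to

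$$
\begin{pmatrix}\widetilde A_0&-E_0^TC_0^T\\ C_0E_0&C_0B_1C_0^T\end{pmatrix}
\begin{pmatrix}\mathbf x\\ \boldsymbol\zeta\end{pmatrix}=\begin{pmatrix}0\\ \mathbf g\end{pmatrix}.
$$

On the support of a vector appearing in $B_1$, the function $\rho$ varies by at most a factor 2 and exceeds the diameter of the support. This matrix is therefore layered. A column of size $t$ is computed in $O((t/h)^d)$ operations by applying the two-scale relation locally. There are $O(t^{1-d})$ such columns, so the assembly costs $O(N)$. Lemma 5.5 concludes the proof. ∎

**Remark 5.8.** The continuous augmentation enters Step 2 in an essential way. It transfers the stiffness of the solid to the whole background velocity, including the components that the multiplier does not see.

## 6. A complexity barrier on arbitrary meshes

We finally examine the factor $\gamma$ in Theorem 5.4. Consider (1.2) with $d=2$, $\beta_1=1$, $\beta_2=2$ and $V_h\subset H_0^1(\Omega)$. We use $\mathcal Q^1$ elements on both meshes, with or without bubbles on the immersed one.

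**Theorem 6.1.** *Let $M\in\{0,1\}^{n\times n}$ be nonsingular and let $\mathbf b\in\{0,1\}^n$. In $O(n^2)$ operations one can construct a grid with $N=O(n^2)$, a uniformly shape regular quadrilateral mesh of a rectangle $\Omega_2$, and a vector $\mathbf f$ with the following property. If $\gamma>0$ and $P$ is symmetric positive definite with $\operatorname{cond}(P\widetilde A)\le\kappa$, then $P\mathbf f$ determines, in $O(n)$ operations, a vector $\hat{\mathbf x}$ with*

$$
\|\hat{\mathbf x}-M^{-1}\mathbf b\|_2\lesssim n^5\,\|M^{-1}\|_2\,\big(1+\|M^{-1}\mathbf b\|_2\big)\sqrt{\kappa/\gamma}.
$$

*Proof.* The energy is scale invariant in two dimensions, so we use the integer grid. The idea is to let the meshes coincide only along $n+1$ paths, across which a common function may fold. The heights of the paths store the matrix.

*Step 1: the mesh.* Let $J=(M\ \ \mathbf b)$, and add zero rows with indices $0$ and $n+1$. Set

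$$
X=3n+5,\qquad Y=4n+8,\qquad\Omega_2=(0,X)\times(-1,Y+1),
$$

and place $\Omega_2$ strictly inside a grid square of dyadic side $O(n)$. For $0\le i\le X$ and $1\le l\le n+1$, define

$$
y_l(i)=4l+J_{\lfloor i/3\rfloor,\,l}.
$$

The immersed mesh is the grid on $\Omega_2$ with the following changes:

- a vertex $(i,j)$ with $0<j<Y$ is moved vertically by $(-1)^i/4$, unless $j=y_l(i')$ for some $l$ and some $i'$ with $|i'-i|\le1$;
- the vertices $(i,-1)$ and $(i,Y+1)$ with $0<i<X$ are moved horizontally by $1/4$.

The cells are trapezoids of finitely many shapes.

*Step 2: local relations.* Suppose that $v=v_2$ on an immersed cell. Pulling back to the reference cell shows that $v$ is the same polynomial on all background cells that overlap it. If the cell has a slanted edge, this polynomial is affine, because $xy$ is quadratic along that edge while $v_2$ is linear.

Write $\Delta(i,j)=v(i,j+1)-v(i,j)$. If $v=v_2$ on the cells around a vertically moved vertex $(i,j)$, then $v$ is affine on each of the rectangles

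$$
[i-1,i]\times[j-1,j+1],\qquad[i,i+1]\times[j-1,j+1]\tag{6.1}
$$

that lies in $\overline\Omega_2$. Hence the numbers $\Delta(i',j')$ with $|i'-i|\le1$ and $j'\in\{j-1,j\}$ coincide. Similarly, the horizontal moves force the second differences of $v(\cdot,0)$ and $v(\cdot,Y)$ to vanish.

There are only finitely many local configurations. For a general pair, each of these linear relations therefore holds up to $O(\eta)$, where $\eta=\|v-v_2\|_{\Omega_2}$.

*Step 3: recovering the equations.* Put $s_l=\Delta(0,4l+2)$ for $0\le l\le n+1$, and $x_l=s_l-s_{l-1}$ for $l\ge1$. All vertices of row $4l+2$ are moved, so $\Delta(i,4l+2)=s_l+O(n\eta)$ for every $i$.

In a column $i=3t+1$, every vertex with $0<j<Y$ is moved except those at the heights $y_l(i)$. Thus

$$
\Delta(i,j)=s_l+O(n\eta)\qquad\text{for }y_l(i)\le j<y_{l+1}(i),
$$

where $y_0=0$ and $y_{n+2}=Y$. Summing over $j$ gives

$$
v(3t+1,Y)-v(3t+1,0)=s_0Y+\sum_lx_l(Y-4l)-(J\mathbf x)_t+O(n^2\eta).
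$$

The left-hand side is affine in $t$ up to $O(n^2\eta)$, and $(J\mathbf x)_0=(J\mathbf x)_{n+1}=0$. Therefore

$$
\|J\mathbf x\|_2\lesssim n^{5/2}\eta .\tag{6.2}
$$

*Step 4: an exact common function.* Let $\mathbf x^*=(-M^{-1}\mathbf b,1)$, so that $J\mathbf x^*=0$. Define

$$
v^*(i,j)=\sum_lx_l^*\max\{j-y_l(i),0\}
$$

at the grid nodes of $\overline\Omega_2$, and set $v^*=0$ at the other nodes.

If $(i,j)$ is moved vertically, then for each $l$ the heights $y_l(i')$ with $|i'-i|\le1$ are either all below $j$ or all above $j$. Hence $v^*$ is affine on the rectangles (6.1). It vanishes on the bottom strip, and it is affine on the top strip because $J\mathbf x^*=0$.

Every immersed cell is thus either a background cell or a cell on which $v^*$ is affine. It follows that $v^*|_{\Omega_2}\in V_{2,h}$. The pair $\mathbf v^*=(v^*,v^*|_{\Omega_2})$ has zero augmentation, and $\tilde a(\mathbf v^*)\lesssim n^5\|\mathbf x^*\|_2^2$.

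*Step 5: conclusion.* Let $\mathbf f$ represent the functional $\mathbf v\mapsto x_{n+1}$, and set $\mathbf v=P\mathbf f/(\mathbf f^TP\mathbf f)$. We may scale $P$ so that $\widetilde A^{-1}\le P\le\kappa\widetilde A^{-1}$. Since $\mathbf f^T\mathbf v^*=1$,

$$
\gamma\eta^2\le\tilde a(\mathbf v)\le\frac{\kappa}{\mathbf f^TP\mathbf f}\le\frac{\kappa}{\mathbf f^T\widetilde A^{-1}\mathbf f}\le\kappa\,\tilde a(\mathbf v^*).
$$

For this pair, $x_{n+1}=1$. By (6.2), the vector $\hat{\mathbf x}=-(x_1,\dots,x_n)$ satisfies $\|M\hat{\mathbf x}-\mathbf b\|_2\lesssim n^{5/2}\eta$, which gives the claim. ∎

Suppose that, for some $\epsilon>0$, a preconditioner with $\kappa\le N^{O(1)}\gamma^{1-\epsilon}$ could be set up and applied on all these meshes in $N^{1+o(1)}$ operations. Taking for $\gamma$ a power of $n$, Theorem 6.1 would solve every such system with $\|M^{-1}\|_2\le n^{O(1)}$, to any inverse polynomial accuracy, in $n^{2+o(1)}$ operations. To our knowledge, no such algorithm is known. In this conditional sense, the exponent of $\gamma$ in Theorem 5.4 is optimal.

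## 7. Conclusions, practical guidelines and outlook

The behavior of the continuous augmentation is governed by the relative position of the two meshes. On transversal meshes it acts as an energy of order $k+1$. This determines the locking threshold and leads to a preconditioner of linear cost that is robust in $\gamma$. On partially aligned meshes it can encode a dense linear system.

The analysis suggests the choice $\gamma\simeq\beta_2+\sigma_2h^2$. This value requires no transversality, and it gives uniform bounds for the full saddle point system. For much larger values, the vertices of the immersed mesh should be kept away from the grid hyperplanes, and $\gamma h^{2k}$ must remain small.

The results are theoretical, and we report no numerical experiments. The constants, in particular the thickness of the coarse layer, have not been optimized. Rounding errors, locally refined grids, soft inclusions and nonsymmetric convection terms are not covered by the analysis.

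## References

[1] M. Benzi, M. Feder, L. Heltai, and F. Mugnaioni, *A unified variational framework for augmented Lagrangian preconditioning of saddle point systems: applications to mixed-dimensional and fictitious domain methods*, arXiv:2610.30357, 2026.

[2] D. Boffi and C. Lovadina, *Analysis of new augmented Lagrangian formulations for mixed finite element schemes*, Numer. Math., 75 (1997).

[3] J. Schöberl, *Multigrid methods for a parameter dependent problem in primal variables*, Numer. Math., 84 (1999).

[4] M. Benzi and M. A. Olshanskii, *An augmented Lagrangian-based approach to the Oseen problem*, SIAM J. Sci. Comput., 28 (2006).

[5] A. Budiša, X. Hu, M. Kuchta, K.-A. Mardal, and L. T. Zikatanov, *Algebraic multigrid methods for metric-perturbed coupled problems*, arXiv:2305.06073, 2023.

[6] M. Benzi, M. Feder, L. Heltai, and F. Mugnaioni, *Augmented Lagrangian preconditioners for fictitious domain formulations of elliptic interface problems*, arXiv:2603.12993, 2026.

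[7] M. Feder, *Operator preconditioning for fictitious domain discretizations of elliptic interface problems*, arXiv:2611.38685, 2026.

[8] N. Alshehri, *A reduced coupling-space multigrid Schur preconditioner for fictitious-domain interface problems*, arXiv:2609.40006, 2026.

[9] C. Gruninger and B. E. Griffith, *Coupling-aware Vanka smoothing for multigrid preconditioning of the implicit immersed boundary equations*, arXiv:2608.14310, 2026.

[10] J. H. Bramble, J. E. Pasciak, and J. Xu, *Parallel multilevel preconditioners*, Math. Comp., 55 (1990).

[11] J. Xu, *The auxiliary space method and optimal multigrid preconditioning techniques for unstructured grids*, Computing, 56 (1996).

[12] P. Oswald, *Multilevel Finite Element Approximation*, Teubner, 1994.

[13] B. N. Khoromskij and J. M. Melenk, *An efficient direct solver for the boundary concentrated FEM in 2D*, Computing, 69 (2002).

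[14] R. J. Lipton, D. J. Rose, and R. E. Tarjan, *Generalized nested dissection*, SIAM J. Numer. Anal., 16 (1979).

[15] G. L. Miller, S.-H. Teng, W. Thurston, and S. A. Vavasis, *Geometric separators for finite-element meshes*, SIAM J. Sci. Comput., 19 (1998).

[16] J. Cahouet and J.-P. Chabard, *Some fast 3D finite element solvers for the generalized Stokes problem*, Internat. J. Numer. Methods Fluids, 8 (1988).

[17] R. Kyng and P. Zhang, *Hardness results for structured linear systems*, in Proc. 58th IEEE FOCS, 2017.

[18] K. T. Smith, *Inequalities for formally positive integro-differential forms*, Bull. Amer. Math. Soc., 67 (1961).

[19] Yu. A. Brudnyi and M. I. Ganzburg, *On an extremal problem for polynomials in $n$ variables*, Math. USSR Izv., 7 (1973).

[20] D. Boffi and L. Gastaldi, *A fictitious domain approach with Lagrange multiplier for fluid-structure interactions*, Numer. Math., 135 (2017).

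[21] T. Rusten and R. Winther, *A preconditioned iterative method for saddlepoint problems*, SIAM J. Matrix Anal. Appl., 13 (1992).

[22] D. Boffi, F. Brezzi, and M. Fortin, *Mixed Finite Element Methods and Applications*, Springer, 2013.

[23] K.-A. Mardal, J. Schöberl, and R. Winther, *A uniformly stable Fortin operator for the Taylor–Hood element*, Numer. Math., 123 (2013).
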